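\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

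\title{Neyman--Pearson multiclass classification under singular label noise: a sharp identifiability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlling class-specific errors from noisy labels requires recovering the clean classes from their observed mixtures. Zhang, Tian and Li (2026) proved that the exponential tilting density ratio model makes this possible when the unknown confusion matrix is invertible and its inverse has a prescribed sign pattern. We remove invertibility and determine how much rank can be lost. Suppose there are $K$ classes, the noise matrix has rank $r\ge2$, and the tilting slopes are distinct and have rank $q$. Among models in which any $\kappa$ columns of the noise matrix are linearly independent, the parameters are identifiable up to relabeling whenever
\[
q>\min\{K-r,\;K/(\kappa+1)\}.
\]
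A labeling convention weaker than the sign condition makes the identification strict, and the earlier theorem is the case $r=K$. The threshold is sharp. Whenever the inequality fails, there are indistinguishable models for which no procedure satisfies Neyman--Pearson oracle inequalities. When it holds, the Fisher information is nonsingular and, under regularity conditions, the maximum empirical likelihood estimator is $\sqrt n$-consistent. The resulting multiclass classifier then meets the error constraints and attains the optimal objective up to $O_p(n^{-1/2})$.
\end{abstract}

\section{Introduction}

\subsection{Label noise need not be invertible}
Class-dependent label noise is described by a transition matrix whose $k$th column is the distribution of the recorded label in true class $k$. Most theory for correcting such noise assumes that this matrix is invertible, but simple mechanisms violate the assumption. Suppose that four classes are arranged in a cycle, as seasons or orientations are, and that an annotator reports the true class with probability $1/2$ and each neighbor with probability $1/4$. The correct label is always the most likely one, yet the matrix has rank three. Full column rank also fails whenever the recorded categories are fewer than the true classes. In both cases no linear operation on the noisy class distributions returns the clean ones.

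\subsection{Neyman--Pearson multiclass classification with noisy labels}
Let $X$ be a feature vector and $Y\in[K]=\{0,\ldots,K-1\}$ its class. For a possibly randomized classifier $\phi$, write $R_k(\phi)=\PP(\phi(X)\ne k\mid Y=k)$. Given weights $\rho_k\ge0$, not all zero, and levels $\alpha_k\in(0,1)$ for $k\in\cS\subset[K]$, the Neyman--Pearson multiclass classification (NPMC) problem is
\begin{equation}\label{eq:npmc}
\text{minimize}\quad \cL(\phi)=\sum_{k\in[K]}\rho_kR_k(\phi)
\qquad\text{subject to}\quad R_k(\phi)\le\alpha_k,\quad k\in\cS .
\end{equation}
We denote its optimal value by $\cL^*$.

\citet{tian} solve \eqref{eq:npmc} from clean labels by inserting estimated class proportions and posteriors into the Lagrange dual. \citet{yao} treat noisy labels for two classes when the noise rates, or bounds on them, are known. \citet{ztl} handle any $K$ with unknown noise by assuming a density ratio model (DRM). Their approach rests on an identifiability theorem (their Theorem~3.1) with three hypotheses: the tilting slopes are distinct, the range of the basis function has nonempty interior, and the confusion matrix has an inverse with positive diagonal and nonpositive off-diagonal entries. They then estimate the model by empirical likelihood (EL) and show that the constraints in \eqref{eq:npmc} hold up to $o_p(1)$ (their Theorem~5.1).

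\subsection{Challenges of identification without full rank}
Full rank is common to most routes to identification from one noisy label. It accompanies anchor points \citep{patrini,bonnet} and volume minimization \citep{li}. It appears as linear independence of the components in mixtures of experts \citep{jiang} and in latent class regression \citep{huang}. Arguments based on the theorem of \citet{kruskal} tolerate deficient rank, but they use three conditionally independent measurements \citep{allman,liu}. \citet{duan} characterize identifiability of logistic regression with a misclassified binary outcome, where a singular noise matrix carries no information, and they list the multiclass case as open.

The proof of \citet{ztl} starts by inverting the confusion matrix, and some hypothesis has to take the place of that step. Example~\ref{ex:three} below gives a continuum of indistinguishable models with three classes and rank two. The obstruction is cancellation: the noisy posterior is a ratio of exponential sums, and a factor shared by all numerators and the denominator is invisible in the data. The question is how many classes a model needs in order to hide such a factor.

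\subsection{Our contributions and overview}
We answer this question exactly in terms of the rank $r$ of the noise matrix, a lower bound $\kappa$ on its Kruskal rank, and the rank $q$ of the slopes. The model is identifiable if $K<q+\max\{r,\kappa q\}$ (Theorem~\ref{thm:id}). For every admissible $(K,r,\kappa,q)$ violating this inequality, there are models in which neither identification nor Neyman--Pearson oracle inequalities are possible (Theorem~\ref{thm:sharp}). We also relax the sign condition and the open-set condition of \citet{ztl}.

The same inequality suffices for inference. It makes the Fisher information nonsingular, which gives $\sqrt n$-consistency and asymptotic normality of the EL estimator (Theorem~\ref{thm:rate}). For the classifier of \citet{ztl}, we obtain the rate $n^{-1/2}$ in the constraints and a bound of the same order on the excess objective (Theorem~\ref{thm:np}).

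The main tool is a lower bound on the number of terms in a vector of polynomials with a common factor (Proposition~\ref{prop:factor}). Studying exponential sums through polynomial factorization goes back to \citet{ritt}. \citet{konda} uses this device to identify attention networks, and \citet{usami} bound the number of terms that one softmax head needs to represent certain sums of heads. The bound $2q$ in our proposition is a counterpart of the irreducibility criterion of \citet{schinzel} for a single polynomial. Our proof of the bound $(\kappa+1)q$ follows the pattern of the facet induction by which \citet[Theorem~9]{py} treat decomposable polytopes with few vertices, a result they attribute to Kallay. We prove all parts of the proposition directly.

Section~\ref{sec:setting} fixes notation. Section~\ref{sec:est} treats identification and estimation, Section~\ref{sec:np} treats classification, and Section~\ref{sec:disc} discusses limitations. Proofs are in Appendix~\ref{app}.

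\section{Problem setting}\label{sec:setting}
The data are $n$ independent copies $(X_i,\wt Y_i)$ of $(X,\wt Y)$, where $\wt Y\in[L]$ is the recorded label. Ordinary label noise has $L=K$. We allow any $L\ge2$ and assume that each recorded label has positive probability.

\begin{assumption}[Instance-independent noise]\label{as:noise}
$\wt Y$ and $X$ are conditionally independent given $Y$.
\end{assumption}

Stars denote true values. Let $w_k^*$, $P_k^*$ and $\pi_k^*(x)$ be the proportion, feature distribution and posterior probability of true class $k$. Let $\wt w_l^*$, $\wt P_l^*$ and $\wt\pi_l^*(x)$ be their analogues for recorded label $l$. The $L\times K$ transition and confusion matrices have entries $T_{lk}^*=\PP(\wt Y=l\mid Y=k)$ and $M^*_{lk}=\PP(Y=k\mid\wt Y=l)$. Assumption~\ref{as:noise} and Bayes' rule give
\begin{equation}\label{eq:links}
\wt\pi^*(x)=T^*\pi^*(x),\qquad \wt P_l^*=\sum_kM_{lk}^*P_k^*,\qquad T^*=\diag(\wt w^*)\,M^*\diag(w^*)^{-1}.
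\end{equation}

The data cannot reveal the names of the latent classes, so strict identification needs a convention. For $L=K$, we call $T$ \emph{aligned} if
\begin{equation}\label{eq:aligned}
\prod_kT_{kk}>\prod_kT_{\sigma(k),k}\qquad\text{for every permutation }\sigma\ne\mathrm{id}.
\end{equation}
By \eqref{eq:links}, $T^*$ is aligned if and only if $M^*$ is. Alignment holds if each diagonal entry is the strict maximum of its column. An aligned $T$ has distinct columns, because exchanging two equal columns would produce a tie in \eqref{eq:aligned}. It need not be invertible.

\begin{example}[Aligned singular noise]\label{ex:cycle}
Let $K\ge4$ be even, $T_{kk}=1/2$ and $T_{k\pm1,k}=1/4$, with indices modulo $K$. This matrix is aligned. Its eigenvalues are $\{1+\cos(2\pi j/K)\}/2$ for $j\in[K]$, so its rank is $K-1$.
\end{example}

\section{Empirical likelihood based estimation under singular noise}\label{sec:est}

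\subsection{The density ratio model}
For a known basis function $g(x)\in\R^d$, the DRM specifies
\[
\frac{dP_k^*}{dP_0^*}(x)=\exp\{\gamma_k^*+\beta_k^{*\top}g(x)\}
\]
and leaves $P_0^*$ unrestricted. Put $a_k=\gamma_k+\log(w_k/w_0)$. The model then says that the distribution of $X$ is unrestricted and
\begin{equation}\label{eq:model}
\pi_k(x;\theta)=\frac{e^{a_k+\beta_k^\top g(x)}}{\sum_je^{a_j+\beta_j^\top g(x)}},\qquad
\wt\pi(x;\theta)=T\pi(x;\theta).
\end{equation}
Here $\theta=(a,\beta,T)$, with $a_0=0$, $\beta_0=0$, and $T$ any matrix whose columns are probability vectors. Assumption~\ref{as:noise} and model \eqref{eq:model} are in force from now on. Together with the distribution $P_X$ of $X$, the parameter $\theta$ determines $w_k=\E\pi_k(X;\theta)$ and $dP_k=\pi_k\,dP_X/w_k$, and hence $\gamma$ and $M$.

We call $\theta$ a \emph{relabeling} of $\theta^*$ if, for some permutation $\sigma$ and all $k$,
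\[
a_k=a^*_{\sigma(k)}-a^*_{\sigma(0)},\qquad \beta_k=\beta^*_{\sigma(k)}-\beta^*_{\sigma(0)},\qquad T_{\cdot k}=T^*_{\cdot\sigma(k)}.
\]

\subsection{Identifiability}
Losing a single dimension of rank can already destroy identification.

\begin{example}[Unidentifiability due to a common factor]\label{ex:three}
Let $K=L=3$ and $g(x)=x\in\R$. Put $y=(3,2,1)^\top/6$ and $y'=(1,2,3)^\top/6$. For $c>0$, take
\[
\pi(x)=\frac{(1,\ (1+c)e^x,\ ce^{2x})^\top}{(1+e^x)(1+ce^x)},\qquad
T=\Bigl(y,\ \frac{cy+y'}{1+c},\ y'\Bigr).
\]
The slopes $0,1,2$ are distinct, and $T$ is aligned with rank two. However, $T\pi(x)=(y+e^xy')/(1+e^x)$ for every $c$.
\end{example}

Three numbers govern whether such cancellation can occur. The first is $r=\rank(T^*)$. The second is
\[
q=\dim_{\mathbb Q}\,\mathrm{span}_{\mathbb Q}\{\beta_1^*,\ldots,\beta_{K-1}^*\},
\]
the largest number of slopes that are linearly independent over the rationals. It is at least the ordinary rank of the matrix $(\beta^*_1,\ldots,\beta^*_{K-1})$, and all our theorems remain true if $q$ is read as that ordinary rank. The third number, $\kappa\in\{1,\ldots,K\}$, indexes the parameter space:
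\begin{itemize}
\item $\Theta_1$ is the set of all parameters in \eqref{eq:model}.
\item For $\kappa\ge2$, $\Theta_\kappa$ is the set of parameters with distinct slopes for which any $\kappa$ columns of $T$ are linearly independent.
\end{itemize}
Two distinct probability vectors are linearly independent. Hence every parameter with distinct slopes and an aligned $T$ belongs to $\Theta_2$.

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
The slopes $\beta_0^*,\ldots,\beta^*_{K-1}$ are distinct, and $r\ge2$.
\end{assumption}

Both parts are necessary for identification. If $r=1$, the noisy posterior does not depend on $(a,\beta)$. If $\beta_j^*=\beta_k^*$, a small fraction of class $j$ can be moved into class $k$ without changing the law of $(X,\wt Y)$.

\begin{assumption}[Richness]\label{as:rich}
The support of $g(X)$ contains $\psi(U)$, where $U$ is a nonempty open subset of a Euclidean space and $\psi=(\psi_1,\ldots,\psi_d)$ is a polynomial map with $1,\psi_1,\ldots,\psi_d$ linearly independent.
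\end{assumption}

Taking $\psi$ to be the identity gives the open-set condition of \citet{ztl}, read as a condition on the support. Assumption~\ref{as:rich} also covers bases such as $g(x)=(x^\top,x^\top x)^\top$ with Gaussian classes. That basis is used in their simulations, and its range has empty interior.

\begin{theorem}[Identifiability]\label{thm:id}
Let Assumptions~\ref{as:nondeg} and~\ref{as:rich} hold, let $\theta^*\in\Theta_\kappa$, and suppose that
\begin{equation}\label{eq:threshold}
K<q+\max\{r,\kappa q\}.
\end{equation}
If $\theta\in\Theta_\kappa$ satisfies $\wt\pi(X;\theta)=\wt\pi(X;\theta^*)$ almost surely, then $\theta$ is a relabeling of $\theta^*$. If in addition $L=K$ and both $T$ and $T^*$ are aligned, then $\theta=\theta^*$, so that $(M^*,\gamma^*,\beta^*,P_0^*)$ is strictly identifiable.
\end{theorem}

Appendix~\ref{app:id} contains the proof, and Table~\ref{tab:cases} lists special cases. The noise of Example~\ref{ex:cycle} is identifiable as soon as the slopes do not lie on a line. Within $\Theta_2$, a single binary label identifies ten classes whenever their slopes span four dimensions. Finally, $q=K-1$ for all affinely independent slopes, and for Lebesgue-almost all slopes even when $d=1$. In those cases the necessary condition $r\ge2$ is sufficient.

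\begin{table}[ht]
\centering
\caption{Special cases of Theorem~\ref{thm:id}. Assumptions~\ref{as:nondeg} and~\ref{as:rich} hold in every row.}\label{tab:cases}
\begin{tabular}{llc}
\toprule
Noise matrix & Condition on the slopes & Identified within\\
\midrule
full column rank & none & $\Theta_1$\\
rank $K-j$ & $q>j$ & $\Theta_1$\\
any rank $r\ge2$ & $q>K/2$ & $\Theta_1$\\
distinct columns (for example, aligned) & $q>K/3$ & $\Theta_2$\\
any $\kappa$ columns independent & $q>K/(\kappa+1)$ & $\Theta_\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The full-rank theorem as a special case]
The sign condition of \citet{ztl} implies alignment. Let $M$ satisfy it, and let $M_{lk}$ be a largest entry of column $k$. The rows of $M^{-1}$ sum to one and its off-diagonal entries are nonpositive, so
\[
(M^{-1}M)_{lk}=\sum_j(M^{-1})_{lj}M_{jk}\ge M_{lk}\sum_j(M^{-1})_{lj}=M_{lk}>0.
\]
This forces $l=k$. Moreover, \eqref{eq:threshold} is automatic when $r=K$. Their theorem is phrased in terms of the distributions $\wt P_l^*$ alone, and Theorem~\ref{thm:id} covers that formulation too. Two specifications with the same $\wt P_l$ give the same joint law once both are combined with the weights $\wt w^*$, and the diagonal scalings in \eqref{eq:links} preserve rank, independence of columns and alignment.
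\end{remark}

No weaker condition on $(K,r,\kappa,q)$ can replace \eqref{eq:threshold}, even if one only wants to solve \eqref{eq:npmc}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $1\le q\le d$, $2\le r\le L$, $1\le\kappa\le r$ and $K\ge q+\max\{r,\kappa q\}$. There is a continuous family $\theta_c\in\Theta_\kappa$, indexed by $c$ in an open interval, with the following properties.
\begin{enumerate}
\item[(i)] The slopes are distinct integer vectors of rank $q$. The transition matrices have positive entries and rank $r$. They are aligned if $L=K$ and $\kappa\ge2$.
\item[(ii)] The function $\wt\pi(\cdot;\theta_c)$ does not depend on $c$, and no member of the family is a relabeling of another.
\item[(iii)] Let $X\sim N(0,I_d)$ and $g(x)=x$. Consider \eqref{eq:npmc} with $\cL=R_1$, $\cS=\{0\}$ and any $\alpha_0\in(0,1)$. For any $c\ne c'$ there is $\epsilon>0$ such that, for every $n$ and every classifier $\wh\phi$ learned from the noisy sample,
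\[
\PP\bigl\{R_0(\wh\phi)\ge\alpha_0+\epsilon\ \text{ or }\ \cL(\wh\phi)\ge\cL^*+\epsilon\bigr\}\ge\tfrac12
\]
under at least one of $\theta_c$ and $\theta_{c'}$.
\end{enumerate}
\end{theorem}

The construction is given in Appendix~\ref{app:sharp}.

\subsection{Empirical likelihood based inference}
With masses $p_i=P_0(\{X_i\})$, the log-EL of \citet{ztl} is
\[
\ell=\sum_{i=1}^n\log\Bigl\{\sum_kw_kT_{\wt Y_i,k}\,e^{\gamma_k+\beta_k^\top g(X_i)}\Bigr\}+\sum_{i=1}^n\log p_i,
\]
subject to $\sum_ip_ie^{\gamma_k+\beta_k^\top g(X_i)}=1$ for all $k\in[K]$. As in case-control studies \citep{prentice,qin}, it reduces to a conditional likelihood. Put $m_i=p_i\sum_kw_ke^{\gamma_k+\beta_k^\top g(X_i)}$, so that $\sum_im_i=1$. Conversely, any $\theta$ and any positive probability vector $m$ come from exactly one feasible point, given by
\[
w_k=\sum_im_i\pi_k(X_i;\theta),\qquad \gamma_k=a_k-\log(w_k/w_0),\qquad p_i=m_i\pi_0(X_i;\theta)/w_0 .
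\]
In these variables $\ell=\sum_i\log\wt\pi_{\wt Y_i}(X_i;\theta)+\sum_i\log m_i$, which is largest at $m_i=1/n$. The maximum EL estimator over a set $\Theta$ is therefore
\begin{equation}\label{eq:mele}
\wh\theta\in\argmax_{\theta\in\Theta}\sum_{i=1}^n\log\wt\pi_{\wt Y_i}(X_i;\theta),\qquad
\wh\pi_k=\pi_k(\cdot\,;\wh\theta),\qquad \wh w_k=\frac1n\sum_{i=1}^n\wh\pi_k(X_i).
\end{equation}
No inverse of $T$ is involved.

\subsection{Statistical guarantees}
We regard $\theta$ as a Euclidean vector by dropping $a_0$, $\beta_0$ and one row of $T$.

\begin{assumption}[Compactness]\label{as:compact}
$\Theta$ is a compact subset of $\Theta_\kappa$ that contains $\theta^*$ and no other relabeling of $\theta^*$.
\end{assumption}

\begin{assumption}[Moment condition]\label{as:moment}
$\E\bigl[\{1+\|g(X)\|^2\}/\min_l\wt\pi_l^*(X)\bigr]<\infty$.
\end{assumption}

When $T^*$ is aligned, other relabelings are excluded by imposing \eqref{eq:aligned}, with weak inequalities, on $\Theta$. Assumption~\ref{as:moment} reduces to $\E\|g(X)\|^2<\infty$ when $T^*$ has positive entries. It also holds when $T^*$ has zero entries, provided that $g(X)$ has all exponential moments. Indeed, each row of $T^*$ has a positive entry, and $1/\pi^*_k\le Ce^{C\|g\|}$ for a constant $C$.

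\begin{theorem}[Rate of convergence]\label{thm:rate}
Under the conditions of Theorem~\ref{thm:id} and Assumptions~\ref{as:compact} and~\ref{as:moment}, the information matrix
\[
I^*=\E\sum_{l\in[L]}\frac{\nabla_\theta\wt\pi_l(X;\theta^*)\,\nabla_\theta\wt\pi_l(X;\theta^*)^\top}{\wt\pi_l^*(X)}
\]
is finite and positive definite, and $\|\wh\theta-\theta^*\|+\|\wh w-w^*\|=O_p(n^{-1/2})$. If $\theta^*$ is interior to $\Theta$, then $\sqrt n(\wh\theta-\theta^*)\to N(0,I^{*-1})$ in distribution, and $(\wh\theta,\wh w_1,\ldots,\wh w_{K-1})$ is jointly asymptotically normal with nonsingular covariance.
\end{theorem}

See Appendix~\ref{app:rate} for the proof. The main step is the positivity of $I^*$. In the full-rank case, the proof of Theorem~3.2 of \citet{ztl} uses invertibility of the limiting Hessian without verifying it.

\section{Neyman--Pearson multiclass classification}\label{sec:np}

\subsection{Revisiting the dual plug-in classifier}
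Let $\phi_k(x)$ be the probability that $\phi$ predicts $k$ at $x$. Then $R_k(\phi)=1-\E\{\pi_k^*(X)\phi_k(X)\}/w_k^*$, which we estimate by
\[
\wh R_k(\phi)=1-\frac1{n\wh w_k}\sum_{i=1}^n\wh\pi_k(X_i)\phi_k(X_i).
\]
Fix a deterministic margin $t_n\ge0$. For $\lambda\in\R_+^{K}$ with $\lambda_k=0$ outside $\cS$, define
\[
\wh G(\lambda)=\min_\phi\Bigl[\sum_k\rho_k\wh R_k(\phi)+\sum_{k\in\cS}\lambda_k\{\wh R_k(\phi)-\alpha_k+t_n\}\Bigr].
\]
Let $\wh\lambda$ be any maximizer of $\wh G$, or zero if there is none, and set
\begin{equation}\label{eq:classifier}
\wh\phi(x)=\argmax_k\ (\rho_k+\wh\lambda_k)\,\wh\pi_k(x)/\wh w_k,
\end{equation}
with ties going to the smallest index. For $t_n=0$ this is the EL-CX classifier of \citet{ztl}, built on the solver of \citet{tian}.

\subsection{Oracle inequalities under singular noise}

\begin{assumption}[Strict feasibility]\label{as:slater}
There are a classifier $\phi^\circ$ and $\tau>0$ such that $R_k(\phi^\circ)\le\alpha_k-\tau$ for all $k\in\cS$.
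\end{assumption}

\begin{assumption}[No ties]\label{as:ties}
The distribution of $g(X)$ gives mass zero to every affine hyperplane.
\end{assumption}

\begin{theorem}[Oracle inequalities]\label{thm:np}
Assume the conditions of Theorem~\ref{thm:id} and Assumptions~\ref{as:compact}, \ref{as:moment}, \ref{as:slater} and~\ref{as:ties}. If $t_n\to0$, the classifier \eqref{eq:classifier} satisfies
\[
R_k(\wh\phi)\le\alpha_k-t_n+O_p(n^{-1/2})\quad(k\in\cS),\qquad
\cL(\wh\phi)\le\cL^*+O(t_n)+O_p(n^{-1/2}).
\]
In particular, both remainders are $O_p(n^{-1/2})$ for $t_n=0$. If $\sqrt n\,t_n\to\infty$, all constraints in \eqref{eq:npmc} hold exactly with probability tending to one.
\end{theorem}

The proof is in Appendix~\ref{app:np}. For clean labels, rates for constrained plug-in classifiers are given by \citet{tian} and \citet{narasimhan}.

\begin{remark}[Comparison of assumptions]
\citet{ztl} assume that the population dual function $G$ has a maximizer $\lambda^*$ with $\nabla^2G(\lambda^*)\prec0$. This implies Assumption~\ref{as:slater}. Otherwise, separation of convex sets gives a nonzero $\mu\ge0$ with $\sum_{k\in\cS}\mu_k\{R_k(\phi)-\alpha_k\}\ge0$ for all $\phi$, and $G$ is then constant on the ray $\lambda^*+t\mu$, $t\ge0$. Assumption~\ref{as:ties} is not among their stated conditions, although their proof also uses the absence of ties. It holds if $X$ has a density and $1,g_1,\ldots,g_d$ are linearly independent polynomials.
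\end{remark}

\section{Discussion and concluding remarks}\label{sec:disc}
In the density ratio model, variation among the class slopes compensates for rank lost in the noise matrix. Inequality \eqref{eq:threshold} gives the exact trade-off, both for identification and for Neyman--Pearson oracle inequalities.

The threshold is sharp as a condition on $(K,r,\kappa,q)$; particular parameters beyond it may still be identifiable. The rates are pointwise in $\theta^*$, and their constants can be large near an unidentifiable model. They concern a global maximizer of the likelihood, which the EM algorithm is not guaranteed to find. Features with finite support fall outside Assumption~\ref{as:rich}, and we do not address them.

\appendix
\section*{Appendices}
\section{Theoretical proofs}\label{app}

\subsection{Preliminaries on exponential sums and polynomials}\label{app:prelim}

\begin{lemma}[Linear independence]\label{lem:indep}
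Let Assumption~\ref{as:rich} hold. Suppose that $c_1,\ldots,c_m\in\R^d$ are distinct and $f_1,\ldots,f_m$ are real affine functions on $\R^d$ with $\sum_jf_j(g(X))e^{c_j^\top g(X)}=0$ almost surely. Then every $f_j$ is identically zero.
\end{lemma}

\begin{proof}
Suppose not, and discard the $f_j$ that are identically zero. By continuity, $\sum_jf_j(z)e^{c_j^\top z}=0$ on the support of $g(X)$. The identity thus holds at $z=\psi(t)$ for $t\in U$, and by analyticity for all $t$. The polynomials $f_j\circ\psi$ are nonzero, and the polynomials $(c_i-c_j)^\top\psi$ with $i\ne j$ are nonconstant. Choose $y$ at which none of their top-degree homogeneous parts vanishes. As $\zeta\to\infty$, each $(c_i-c_j)^\top\psi(\zeta y)$ tends to $\pm\infty$ at least linearly, so one exponent, say the $j$th, dominates all others. Dividing by its exponential gives $f_j(\psi(\zeta y))\to0$. This is impossible for a nonzero polynomial in $\zeta$.
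\end{proof}

Let $\cR=\C[u_1^{\pm1},\ldots,u_s^{\pm1}]$ be the ring of Laurent polynomials, and write $u^b=\prod_ju_j^{b_j}$. This ring is a unique factorization domain whose units are the monomials $cu^b$ with $c\ne0$. By the Nullstellensatz, every nonunit has a zero in $(\C\setminus\{0\})^s$.

A nonzero $F\in\cR^L$ is a sum of \emph{terms} $vu^b$ with distinct exponents $b\in\Z^s$ and nonzero coefficients $v\in\C^L$. Its Newton polytope $\Delta(F)$ is the convex hull of these exponents. For a linear functional $\omega$ on $\R^s$, let $F^\omega$ be the sum of the terms whose exponents maximize $\omega$. For a polytope $\sfP$, let $\sfP^\omega$ be the face on which $\omega$ is maximal. For nonzero $H\in\cR$ we have the classical identities \citep{ostrowski}
\begin{equation}\label{eq:newton}
(HF)^\omega=H^\omega F^\omega,\qquad \Delta(HF)=\Delta(H)+\Delta(F).
\end{equation}
The first holds because $H^\omega F^\omega\neq0$, and the second follows by comparing support functions. We also use Sylvester's inequality: $\rank(AB)\ge\rank(A)+\rank(B)-m$ if $A$ has $m$ columns.

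\subsection{Common factors require many terms}

\begin{proposition}\label{prop:factor}
Let $N=\sum_{k=1}^mv_ku^{b_k}\in\cR^L$ have $m\ge1$ terms. Let $r$ be the rank of $V=(v_1,\ldots,v_m)$, and let $q=\dim\Delta(N)$. Suppose that $N=HF$, where $F\in\cR^L$ and $H\in\cR$ is not a monomial. Then:
\begin{enumerate}
\item[(a)] $m\ge q+r$.
\item[(b)] If $r\ge2$, then $m\ge2q$.
\item[(c)] If $\kappa\ge2$ and any $\kappa$ or fewer of the $v_k$ are linearly independent, then $m\ge(\kappa+1)q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a zero $\xi\in(\C\setminus\{0\})^s$ of $H$. Let $\partial_0$ be the identity operator and $\partial_j=u_j\,\partial/\partial u_j$ for $1\le j\le s$. Put $h=(\partial_jH(\xi))_{j=0}^s$, so that $h_0=0$. The $m\times(s+1)$ matrix $B$ with rows $(1,b_k^\top)$ has rank $q+1$.

\medskip\noindent\textbf{Part (a).} By the product rule and $H(\xi)=0$,
\[
V\diag(\xi^{b_k})B=\bigl(\partial_0N(\xi),\ldots,\partial_sN(\xi)\bigr)=F(\xi)h^\top .
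\]
The diagonal matrix is invertible and the right side has rank at most one. Sylvester's inequality gives $1\ge r+(q+1)-m$.

\medskip\noindent\textbf{Part (b).} The components of $N$ span a complex vector space of dimension $r$, and hence so do those of $F$. Since $r\ge2$, some nonzero linear combination $f$ of the components of $F$ vanishes at $\xi$. Write
\[
Hf=\sum_{k\in J}c_ku^{b_k},\qquad J\subset\{1,\ldots,m\},\quad c_k\ne0.
\]
Put $q_J=\dim\Delta(Hf)$ and $y=(\partial_jf(\xi))_{j=0}^s$. Let $B_J$ consist of the rows of $B$ indexed by $J$; it has rank $q_J+1$. Both $H$ and $f$ vanish at $\xi$, so
\[
B_J^\top\diag(c_k\xi^{b_k})B_J=\bigl(\partial_i\partial_j(Hf)(\xi)\bigr)_{i,j=0}^s=hy^\top+yh^\top .
\]
Sylvester's inequality gives $2\ge2(q_J+1)-|J|$, that is, $|J|\ge2q_J$.

Let $E\subset\R^s$ be the $q_J$-dimensional linear space parallel to $\Delta(Hf)$. By \eqref{eq:newton}, the exponents of $H$ lie in one coset of $E$. Splitting $F$ by cosets of $E$ shows that the part of $N$ with exponents in any given coset is a multiple of $H$. That part vanishes at $\xi$, so it cannot consist of exactly one term. The images of $b_1,\ldots,b_m$ in $\R^s/E$ have affine dimension $q-q_J$. They therefore occupy at least $q-q_J$ cosets besides the one containing $\{b_k:k\in J\}$. Hence $m\ge|J|+2(q-q_J)\ge2q$.

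\medskip\noindent\textbf{Part (c).} Put $\sfP=\Delta(N)$ and $\sfQ=\Delta(H)$, so that $\sfP=\sfQ+\Delta(F)$ and $\sfQ$ is not a point. For a face $A=\sfP^\omega$ we have
\[
\sfQ^\omega=\{z\in\sfQ:(z+\Delta(F))\cap A\ne\varnothing\}.
\]
Thus $\sfQ_A:=\sfQ^\omega$ depends only on $A$, and $A\subset A'$ implies $\sfQ_A\subset\sfQ_{A'}$. Call $A$ \emph{active} if $\sfQ_A$ is not a point. We need two facts.

\emph{An active face contains at least $\kappa+1$ exponents of $N$.} Indeed, $N^\omega=H^\omega F^\omega$ and $H^\omega$ is not a monomial. Evaluating at a zero of $H^\omega$ gives a nontrivial linear relation among the $v_k$ with $b_k\in A$.

\emph{Every edge $e$ of $\sfQ$ equals $\sfQ_A$ for an edge $A$ of $\sfP$ parallel to $e$.} Here a segment counts as its own edge. The functionals with $\sfQ^\omega=e$ form a nonempty open subset of the space of functionals constant on $e$. Choose one that is nonzero on every difference $b_j-b_k$ not parallel to $e$. Then $\sfP^\omega$ lies on a line parallel to $e$ and contains a translate of $e$, as required.

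We now use induction on $q\ge1$. For $q=1$ the first fact applies to $\sfP$ itself. Let $q\ge2$. By the second fact, $\sfP$ has an active edge, and a facet $A=\sfP^\omega$ containing that edge is active. The induction hypothesis applies to $N^\omega=H^\omega F^\omega$, so $A$ contains at least $(\kappa+1)(q-1)$ exponents. It remains to find $\kappa+1$ exponents outside $A$.

If $\omega$ is constant on $\sfQ$, then the face $\sfP^{-\omega}$ is active and disjoint from $A$, and it supplies them.

Otherwise $\sfQ^\omega$ is a proper face of $\sfQ$ with at least two vertices. At each of these vertices there starts an edge of $\sfQ$ along which $\omega$ strictly decreases, because the edges at a vertex generate its tangent cone. This yields two distinct edges of $\sfQ$. The second fact turns them into two distinct active edges $A_1,A_2$ of $\sfP$ on which $\omega$ is not constant. Each $A_i$ meets $A$ in at most one point, so it contains at least $\kappa$ exponents outside $A$. The two edges share at most one point. Hence at least $2\kappa-1\ge\kappa+1$ exponents lie outside $A$.
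\end{proof}

\subsection{Proof of identifiability}\label{app:id}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\textbf{Step 1: Passing to polynomials.}
The slopes of $\theta^*$ and $\theta$ generate an additive subgroup of $\R^d$. It is finitely generated and torsion-free, so it has a $\Z$-basis $\eta_1,\ldots,\eta_s$. Let $b_k^*,b_k\in\Z^s$ be the coordinates of $\beta_k^*,\beta_k$, and define
\[
N^*=\sum_ke^{a_k^*}T^*_{\cdot k}u^{b_k^*},\qquad N=\sum_ke^{a_k}T_{\cdot k}u^{b_k},\qquad D^*=\one^\top N^*,\qquad D=\one^\top N .
\]
The substitution $u_j=e^{\eta_j^\top g(x)}$ turns $N^*/D^*$ and $N/D$ into the two noisy posteriors. By Lemma~\ref{lem:indep}, their almost sure equality gives
\begin{equation}\label{eq:cross}
D^*N=DN^*\quad\text{in }\cR^L.
\end{equation}

\textbf{Step 2: The true numerator has no common factor.}
The vector $N^*$ has $K$ terms, and its coefficient matrix has rank $r$. Also $\dim\Delta(N^*)=q$, since $b_0^*=0$ and integer vectors have the same rank over $\mathbb Q$ and $\R$. Suppose that the components of $N^*$ had a common nonunit factor. Proposition~\ref{prop:factor}(a), together with (b) if $\kappa=1$ or (c) if $\kappa\ge2$, would give $K\ge q+\max\{r,\kappa q\}$, contrary to \eqref{eq:threshold}. Their greatest common divisor is therefore one. By \eqref{eq:cross}, $D^*$ divides every component of $DN^*$, so it divides $D$. Writing $D=HD^*$, we obtain $N=HN^*$.

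\textbf{Step 3: The multiplier is a monomial.}
The vector $N$ has at most $K$ terms. Multiplication by $H\neq0$ preserves the dimension of the span of the components, so the coefficient matrix of $N$ has rank $r$. By \eqref{eq:newton}, $\dim\Delta(N)\ge q$. If $\kappa\ge2$, then $\theta\in\Theta_\kappa$ ensures that $N$ satisfies the hypothesis of Proposition~\ref{prop:factor}(c). Were $H$ not a monomial, the proposition applied to $N$ would again contradict \eqref{eq:threshold}. Hence $H=cu^b$.

\textbf{Step 4: Matching the classes.}
It follows that $N$ has exactly $K$ terms, and that for some permutation $\sigma$,
\[
b_k=b^*_{\sigma(k)}+b,\qquad e^{a_k}T_{\cdot k}=c\,e^{a^*_{\sigma(k)}}T^*_{\cdot\sigma(k)}.
\]
Summing coordinates gives $e^{a_k}=c\,e^{a^*_{\sigma(k)}}$, and hence $T_{\cdot k}=T^*_{\cdot\sigma(k)}$. The normalizations $a_0=0$ and $\beta_0=0$ determine $c$ and $b$, and show that $\theta$ is a relabeling of $\theta^*$. If $T$ is aligned, then $\prod_kT_{kk}=\prod_kT^*_{k,\sigma(k)}$ is the largest permutation product of $T^*$. If $T^*$ is aligned too, this forces $\sigma=\mathrm{id}$.
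\end{proof}

\subsection{Proof of sharpness}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1: Construction.}
Choose integers $n_1,\ldots,n_q\ge\kappa$ with sum $K-q$. Index the $K$ classes by the pairs $(j,i)$ with $1\le j\le q$ and $0\le i\le n_j$, in lexicographic order. Classes $0$ and $1$ are then $(1,0)$ and $(1,1)$. With $e_1,\ldots,e_d$ the standard basis of $\R^d$, put
\[
\beta_{(1,i)}=ie_1,\qquad \beta_{(j,i)}=e_j+ie_1\quad(j\ge2).
\]
These slopes are distinct and have rank $q$.

For $c>0$, let $W_c$ be the $(K-q)\times K$ matrix with rows indexed by the pairs $(j,i)$ with $i<n_j$. Row $(j,i)$ has entry $1$ in column $(j,i)$, entry $c$ in column $(j,i+1)$, and zeros elsewhere. This matrix is block diagonal of rank $K-q\ge r$. The kernel of its $j$th block is spanned by one vector with $n_j+1>\kappa$ nonzero entries, so any $\kappa$ columns of $W_c$ are linearly independent.

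For matrices $C\in(0,\infty)^{L\times r}$ and $Z\in(0,\infty)^{r\times(K-q)}$, let $v_k(c)$ be the columns of $CZW_c$. They have positive entries. Define $\theta_c$ by the slopes above and
\[
e^{a_k}=\frac{\one^\top v_k(c)}{\one^\top v_0(c)},\qquad T_{\cdot k}=\frac{v_k(c)}{\one^\top v_k(c)}.
\]

\textbf{Step 2: Property (i).}
A linearly independent family of at most $r$ vectors stays independent under almost every linear map into $\R^r$. We may thus fix $Z$ so that $ZW_1$ has rank $r$ and any $\kappa$ of its columns $z_k$ are independent. Almost every $C$ is injective and preserves both properties.

Suppose that $L=K$ and $\kappa\ge2$. No two $z_k$ are proportional, so by unique factorization the products $\prod_k(Cz_k)_{\sigma(k)}$ are distinct polynomials in the entries of $C$ for distinct permutations $\sigma$. Choose an injective $C$ at which their values are distinct, and permute its rows so that the identity gives the largest. The transition matrix of $\theta_1$ is then aligned.

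The rank of $CZW_c$ never exceeds $r$, and all the remaining requirements are open conditions. Thus $\theta_c\in\Theta_\kappa$ and (i) hold for all $c$ in an interval around $1$.

\textbf{Step 3: Property (ii).}
Let $y_{(j,i)}$ be the columns of $CZ$, and put $F(z)=\sum_j\sum_{i<n_j}y_{(j,i)}e^{\beta_{(j,i)}^\top z}$ for $z\in\R^d$. By the definition of $W_c$,
\begin{equation}\label{eq:factor}
\sum_kv_k(c)e^{\beta_k^\top z}=(1+ce^{e_1^\top z})F(z).
\end{equation}
Hence $\wt\pi(x;\theta_c)=F(g(x))/\one^\top F(g(x))$ for every $c$. A relabeling translates the set of slopes, and a finite set is not invariant under a nonzero translation. A relabeling between two members of the family would therefore be the identity. But $v_0(c)=y_{(1,0)}$ is constant and $v_1(c)-c\,y_{(1,0)}$ does not depend on $c$, so $a_1$ is strictly increasing in $c$.

\textbf{Step 4: Property (iii).}
Let $c<c'$, and let $p_{k,c}$ be the everywhere positive density of class $k$ under $\theta_c$. Then $p_{1,c}/p_{0,c}$ is proportional to $e^{x_1}$. By the Neyman--Pearson lemma, an optimal rule predicts $1$ if $x_1>s_c$ and $0$ otherwise, where $s_c$ is the upper $\alpha_0$-quantile of $X_1$ under $p_{0,c}$. By \eqref{eq:factor}, $p_{0,c}/p_{0,c'}$ is proportional to $(1+c'e^{x_1})/(1+ce^{x_1})$, which is strictly increasing in $x_1$. Thus $s_c>s_{c'}$.

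Let $\lambda_c$ be the value of $p_{1,c}/p_{0,c}$ at $x_1=s_c$. For any classifier $\phi$, with risks computed under $\theta_c$,
\begin{align*}
\mathcal E_c(\phi)&:=\{\cL(\phi)-\cL^*\}+\lambda_c\{R_0(\phi)-\alpha_0\}\\
&\phantom{:}=\int\bigl[\max\{p_{1,c},\lambda_cp_{0,c}\}-p_{1,c}\phi_1-\lambda_cp_{0,c}\phi_0\bigr]\,dx .
\end{align*}
The integrand is nonnegative. Put $f_c=|p_{1,c}-\lambda_cp_{0,c}|$. On the slab $s_{c'}<x_1<s_c$, the integrand for $c$ is at least $f_c(1-\phi_0)$, and the integrand for $c'$ is at least $f_{c'}(1-\phi_1)$. Since $\phi_0+\phi_1\le1$,
\[
\mathcal E_c(\phi)+\mathcal E_{c'}(\phi)\ge\delta:=\int_{s_{c'}<x_1<s_c}\min\{f_c,f_{c'}\}\,dx>0 .
\]
Take $\epsilon=\delta/(2+\lambda_c+\lambda_{c'})$. Every classifier then has $R_0\ge\alpha_0+\epsilon$ or $\cL\ge\cL^*+\epsilon$ under at least one of the two models. The sample has the same law under both, so the two failure probabilities sum to at least one.
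\end{proof}

\subsection{Rate of convergence and asymptotic normality}\label{app:rate}

\begin{lemma}[Injective derivative]\label{lem:deriv}
Under the conditions of Theorem~\ref{thm:id}, if the derivative of $\wt\pi(X;\theta)$ at $\theta^*$ in a direction $\dot\theta$ vanishes almost surely, then $\dot\theta=0$.
\end{lemma}

\begin{proof}
Write $\dot\theta=(\dot a,\dot\beta,\dot T)$, where $\dot a_0=0$, $\dot\beta_0=0$ and $\one^\top\dot T=0$. Use the notation of Appendix~\ref{app:id} with $\theta=\theta^*$. The derivative of the numerator is $N^{(0)}+\sum_{j=1}^dg_j(x)N^{(j)}$, where
\[
N^{(0)}=\sum_ke^{a_k^*}(\dot a_kT^*_{\cdot k}+\dot T_{\cdot k})u^{b_k^*},\qquad
N^{(j)}=\sum_k\dot\beta_{kj}\,e^{a_k^*}T^*_{\cdot k}u^{b_k^*}\quad(j\ge1).
\]
The quotient rule and Lemma~\ref{lem:indep} give $D^*N^{(j)}=(\one^\top N^{(j)})N^*$ for each $j=0,\ldots,d$. As in Step~2 of Appendix~\ref{app:id}, it follows that $N^{(j)}=H_jN^*$ with $H_j\in\cR$. If $H_j\ne0$, then
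\[
\Delta(H_j)+\Delta(N^*)=\Delta(N^{(j)})\subset\Delta(N^*),
\]
which forces $\Delta(H_j)=\{0\}$. So every $H_j$ is a constant. The constant term of $\one^\top N^{(j)}$ is zero and that of $D^*$ is one, whence $H_j=0$. Therefore $\dot\beta=0$ and $\dot a_kT^*_{\cdot k}+\dot T_{\cdot k}=0$ for all $k$. Summing coordinates gives $\dot a=0$, and then $\dot T=0$.
\end{proof}

Write $\PP_n$ for the sample average. We use the following maximal inequality \citep[Example~19.7 and Corollary~19.35]{vdv}. If $|f_\theta-f_{\theta'}|\le\bar f\,\|\theta-\theta'\|$ on $\Theta$ and $\E\bar f^2<\infty$, then there is a constant $C$ such that, for all $n$ and all $\delta>0$,
\begin{equation}\label{eq:max}
\E\sup_{\theta\in\Theta:\,\|\theta-\theta^*\|\le\delta}\bigl|(\PP_n-\E)(f_\theta-f_{\theta^*})\bigr|\le C\delta n^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Both $\pi(x;\theta)$ and $\wt\pi(x;\theta)$ are Lipschitz in $\theta$ with constant $C(1+\|g(x)\|)$. Hence $I^*$ is finite by Assumption~\ref{as:moment}. It is positive definite by Lemma~\ref{lem:deriv}.

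\textbf{Step 1: Quadratic separation.}
We claim that for some $c>0$,
\begin{equation}\label{eq:sep}
\E\|\wt\pi(X;\theta)-\wt\pi^*(X)\|_1^2\ge c\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta.
\end{equation}
Otherwise there are $\theta_j\neq\theta^*$ along which the left side divided by $\|\theta_j-\theta^*\|^2$ tends to zero. Along a subsequence, $\theta_j\to\theta_\infty\in\Theta$ and $(\theta_j-\theta^*)/\|\theta_j-\theta^*\|\to\dot\theta$, a unit vector. By dominated convergence, $\theta_\infty$ has the same noisy posterior as $\theta^*$. Theorem~\ref{thm:id} and Assumption~\ref{as:compact} give $\theta_\infty=\theta^*$. By Fatou's lemma, the derivative in direction $\dot\theta$ then vanishes almost surely, contradicting Lemma~\ref{lem:deriv}.

\textbf{Step 2: The rate.}
Define
\[
f_\theta(x,l)=\log\frac{\wt\pi_l(x;\theta)+\wt\pi_l^*(x)}{2\wt\pi_l^*(x)},
\]
so that $f_{\theta^*}=0$. Concavity of the logarithm and \eqref{eq:mele} give $\PP_nf_{\wh\theta}\ge0$. Pinsker's inequality and \eqref{eq:sep} give $\E f_\theta\le-c\|\theta-\theta^*\|^2/8$. The function $f_\theta(x,l)$ is Lipschitz in $\theta$ with constant $C(1+\|g(x)\|)/\wt\pi^*_l(x)$, which is square integrable by Assumption~\ref{as:moment}. By \eqref{eq:max} and Markov's inequality,
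\[
\PP\bigl(2^{j-1}<\sqrt n\|\wh\theta-\theta^*\|\le2^j\bigr)\le\frac{C2^j/n}{c4^{j-1}/(8n)}=C'2^{-j}.
\]
Summing over large $j$ proves $\|\wh\theta-\theta^*\|=O_p(n^{-1/2})$. Now apply \eqref{eq:max} to $\pi_k(\cdot;\theta)$ and differentiate $\E\pi_k(X;\theta)$ under the integral. This gives
\begin{equation}\label{eq:w}
\wh w_k-w_k^*=(\PP_n-\E)\pi_k^*+\{\E\nabla_\theta\pi_k(X;\theta^*)\}^\top(\wh\theta-\theta^*)+o_p(n^{-1/2}),
\end{equation}
which is $O_p(n^{-1/2})$.

\textbf{Step 3: Normality.}
By \citet[Theorem~5.39]{vdv}, a consistent maximum likelihood estimator satisfies $\wh\theta-\theta^*=I^{*-1}\PP_nS+o_p(n^{-1/2})$, with $S$ the score, under three conditions. The model must be differentiable in quadratic mean at the interior point $\theta^*$, the log density must be locally Lipschitz with a square-integrable constant, and $I^*$ must be nonsingular.

At an interior point $T^*$ has positive entries, so $\wt\pi_l(x;\theta)$ is bounded away from zero uniformly in $x$ and in $\theta$ near $\theta^*$. The Lipschitz condition follows. The square root of the density is continuously differentiable and the information is continuous near $\theta^*$, which gives differentiability in quadratic mean \citep[Lemma~7.6]{vdv}. The expansion therefore holds.

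Since $\E(S\mid X)=0$, the score is uncorrelated with $(\pi_1^*(X),\ldots,\pi^*_{K-1}(X))$. The latter vector has nonsingular covariance by Lemma~\ref{lem:indep}. By \eqref{eq:w}, the joint influence function is an invertible linear image of these two vectors after centering. The central limit theorem completes the proof.
\end{proof}

\subsection{Proof of the oracle inequalities}\label{app:np}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
\textbf{Step 1: Uniform accuracy of the estimated risks.}
Let $\Phi$ be the class of rules $\argmax_kc_k\pi_k(x;\theta)$ with arbitrary $\theta$ and $c_k\ge0$, ties going to the smallest index. Each decision region is an intersection of $K-1$ open, closed or trivial halfspaces in $g(x)$. The functions $\pi_k^*\phi_k$, $\phi\in\Phi$, thus form a bounded VC-subgraph class, so that
\[
\sup_{\phi\in\Phi}|(\PP_n-\E)\pi_k^*\phi_k|=O_p(n^{-1/2})
\]
\citep[Section~2.6 and Theorem~2.14.1]{vw}. Let $\phi^{(n)}$ be a feasible classifier, not depending on the data, with $\cL(\phi^{(n)})\le\cL^*+1/n$. Chebyshev's inequality gives the same bound for $\phi^{(n)}$ and $\phi^\circ$. By Theorem~\ref{thm:rate}, $\PP_n|\wh\pi_k-\pi_k^*|$ and $|\wh w_k-w_k^*|$ are $O_p(n^{-1/2})$. Since $w_k^*>0$,
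\[
\varepsilon_n:=\max_k\ \sup_{\phi\in\Phi\cup\{\phi^\circ,\phi^{(n)}\}}|\wh R_k(\phi)-R_k(\phi)|=O_p(n^{-1/2}).
\]
We work on the event that $\varepsilon_n+t_n<\tau$ and the estimated slopes are distinct. Its probability tends to one.

\textbf{Step 2: The classifier nearly solves the sample problem.}
Minimizing $\sum_k\rho_k\wh R_k(\phi)$ subject to $\wh R_k(\phi)\le\alpha_k-t_n$ for $k\in\cS$ is a linear program in the numbers $\phi_k(X_i)$. It is bounded, and $\phi^\circ$ is feasible for it. By linear programming duality, it has a solution $\bar\phi$, the function $\wh G$ has a maximizer, and $\bar\phi$ minimizes the Lagrangian at every maximizer $\wh\lambda$. Thus $\bar\phi$ and $\wh\phi$ agree at each $X_i$ where the maximum in \eqref{eq:classifier} is attained only once.

That maximum is positive because some $\rho_k>0$. A tie at the maximum between $j$ and $k$ therefore places $g(X_i)$ on a hyperplane with normal $\wh\beta_j-\wh\beta_k\ne0$, and this hyperplane does not depend on $i$. By Assumption~\ref{as:ties}, almost surely any $d+1$ of the points $g(X_i)$ are affinely independent, so no hyperplane contains more than $d$ of them. There are thus at most $dK^2$ tied sample points, and
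\[
|\wh R_k(\wh\phi)-\wh R_k(\bar\phi)|\le\frac{dK^2}{n\wh w_k}=O_p(n^{-1}).
\]
Since $\wh\phi\in\Phi$, we get $R_k(\wh\phi)\le\alpha_k-t_n+\varepsilon_n+O_p(n^{-1})$ for $k\in\cS$.

\textbf{Step 3: The objective.}
Put $\nu=(\varepsilon_n+t_n)/\tau$ and $\phi'=(1-\nu)\phi^{(n)}+\nu\phi^\circ$. For $k\in\cS$,
\[
\wh R_k(\phi')\le\alpha_k-\nu\tau+\varepsilon_n=\alpha_k-t_n .
\]
So $\phi'$ is feasible for the linear program, and its sample objective is at least that of $\bar\phi$. Consequently
\[
\cL(\wh\phi)\le\cL^*+\frac1n+(\nu+2\varepsilon_n)\sum_k\rho_k+O_p(n^{-1})=\cL^*+O(t_n)+O_p(n^{-1/2}).\qedhere
\]
\end{proof}

\end{document}
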